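# Short Proofs for Diameter and k-Center in Sliding Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen-Addad, Schwiegelshohn and Sohler showed how to maintain a $3(1+\varepsilon)$-approximate farthest pair among the last $N$ points of a stream in a metric space. We give a short, self-contained proof of their theorem. If the nonzero distances lie in a known range of ratio $\alpha$ and $0<\varepsilon\le 4$, our deterministic algorithm stores at most $\max\{2,\,8\varepsilon^{-1}\ln\alpha\}$ points and spends $O(1+\varepsilon^{-1}\log\alpha)$ time per point. For each estimate of the diameter, an update consists of two conditional assignments, and nothing is done when a point expires. Under the same assumptions, the same approach gives a short proof of their $6(1+\varepsilon)$-approximation for $k$-center.

**Keywords and phrases** Streaming, Sliding Windows, Diameter, $k$-Center

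## 1 Introduction

A sliding window algorithm answers questions about the last $N$ items of a stream while storing only a few of them. For points in a metric space, a basic question is which two are farthest apart. If points never expired, one could fix the first point and track its farthest neighbor, losing a factor of 2. In a sliding window every such reference point eventually leaves, and its replacement must be chosen after most of the window has been forgotten.

Cohen-Addad, Schwiegelshohn and Sohler [3, Theorem 5] obtained the factor $3(1+\varepsilon)$ with $8\varepsilon^{-1}\ln\alpha$ stored points, where $\alpha$ is the aspect ratio. They also showed that in the distance oracle model a factor below 3 requires $\Omega(N^{1/3})$ points.

### Our Contribution

We reprove their upper bound with the same approximation factor, space bound and update time (Theorem 2). The algorithm is deterministic, works in every metric space, and returns two points of the current window. The proof relies on no earlier result.

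Our statement makes three conventions explicit. The range of distances is known, as it is when the estimates are chosen in [3]. We take $\varepsilon\le4$, which includes every $\varepsilon$ satisfying the inequality $\ln(1+\varepsilon)\ge\varepsilon/2$ used there. Finally, we always allow two points and constant time, which are needed to report a pair.

We also give a short proof of the $6(1+\varepsilon)$-approximation for $k$-center [3, Theorem 9] under the same assumptions (Theorem 4). We do not revisit the 2-center algorithm or the lower bounds of [3].

### Techniques

Fix an estimate $\gamma$, and suppose we have found stream points $p_a,p_b$ with $a<b$ at distance greater than $\gamma$. This pair settles every future window that contains $p_a$. We may therefore put it aside and continue *as if $p_a$ had already expired*. The only remaining task is to keep the diameter of the points after $p_a$ at most $3\gamma$. This task does not involve the window.

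The algorithm of [3] instead waits for $p_a$ to expire. It needs a second state for the waiting period, in which it tracks two possible replacements for $p_a$. Altogether it has five distance tests and three expiration rules, and four lemmas maintain six invariant clauses. From [3] we keep the two tests of the first state, the use of the point just before $p_b$, and the bound $2\gamma+\gamma$ behind their Invariant 1. Replacing $p_a$ immediately removes the second state, its invariant, and all expiration rules. One induction with two clauses remains.

### Related Work

**Diameter.** Feigenbaum, Kannan and Zhang [4] and Chan and Sadjad [2] gave $(1+\varepsilon)$-approximations for sliding windows in Euclidean spaces of fixed dimension. Kim [9] adapted the algorithm of [3] to the Euclidean 1-center problem, keeping both states and adding a third invariant about a retained expired point. Kim [9] and Pellizzoni, Pietracaprina and Pucci [10] showed how to work without knowing $\alpha$.

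Blank et al. [1] gave a different $(3+\varepsilon)$-approximation, which also handles arbitrary expiration times. Restricted to sliding windows, it keeps a list of points, each with its largest distance to a later point, and discards a point lying between two others whose radii are similar. Even in this special case, one must bound the length of the list and control the discarded points while the radii grow and further points are discarded. Our proof has neither step: each estimate has a fixed radius and three indices, and different estimates never interact during updates. Our proof does not cover their more general model.

**k-Center.** Giliberti, Hajiaghayi and Monemizadeh [6] improved the factor of [3] to $4+\varepsilon$, with space quadratic rather than linear in $k$. Their algorithm, like Kim's $k$-center algorithm [9], records a timestamp that says how long an estimate is known to be too small. Our index $a$ plays the same role.

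Section 2 fixes notation, Section 3 proves the diameter theorem, and Section 4 treats $k$-center.

## 2 Preliminaries

Let $(A,\operatorname{dist})$ be a metric space, scaled so that all nonzero distances lie in $[1,\alpha]$, with $\alpha$ known. The stream is a sequence $p_1,p_2,\dots$ of points of $A$, possibly with repetitions. At time $t$ the window is
$$W=\{p_w,\dots,p_t\},\qquad w=\max\{1,\,t-N+1\}.$$
A *$\rho$-approximation* for the diameter problem is a pair of points of $W$ at distance at least $\operatorname{diam}(W)/\rho$.

As in [3], distances can be evaluated only between points in memory, and space is the number of points kept between arrivals. A stored point counts whether or not it has expired. A distance evaluation takes constant time.

Throughout, $0<\varepsilon\le4$ and $\lambda=1+\varepsilon$. We use the estimates
$$\gamma_0=0,\qquad \gamma_j=\lambda^j\quad(j\ge1).$$
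For every $j\ge0$, a distance greater than $\gamma_j$ is at least $\lambda^j$.

## 3 The Metric Diameter Problem

For an estimate $\gamma\ge0$, Algorithm 1 keeps three indices $a,b,c$ together with their points. It also keeps the most recent point. We call $(p_a,p_b)$ the *certificate* and $p_c$ the *anchor*. The value $a=0$ means that there is no certificate yet. Assignments are simultaneous.

**Algorithm 1** Diameter with estimate $\gamma$

```
1: (a, b, c) ← (0, 1, 1)
2: for t = 2, 3, … do
3:     if dist(p_{t−1}, p_t) > γ then    (a, b, c) ← (t−1, t, t)
4:     else if dist(p_c, p_t) > γ then   (a, b, c) ← (c, t, t−1)
```

Each assignment makes the pair just tested the certificate. So whenever $a\ge1$, we have $a<b\le t$ and $\operatorname{dist}(p_a,p_b)>\gamma$.

▶ **Lemma 1.** *After $p_t$ has been processed,*

*(i) the points $p_c,\dots,p_t$ are within $\gamma$ of $p_c$, and*

*(ii) the points $p_{a+1},\dots,p_c$ are within $2\gamma$ of each other.*

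*Consequently, $\operatorname{diam}\{p_{a+1},\dots,p_t\}\le3\gamma$.*

**Proof.** We use induction on $t$. After the assignment in line 1 or line 3, both lists consist of $p_t$ alone. After the assignment in line 4, (i) holds because the test in line 3 failed. The points in (ii) are then within $\gamma$ of the old anchor, by (i) at time $t-1$, and so within $2\gamma$ of each other. If no assignment is made, (ii) is unchanged, and (i) extends to $p_t$ because the test in line 4 failed.

Now let $a<i\le j\le t$. If $j\le c$, apply (ii). Otherwise (i) and (ii) give
$$\operatorname{dist}(p_i,p_j)\le\operatorname{dist}(p_i,p_c)+\operatorname{dist}(p_c,p_j)\le2\gamma+\gamma.\qquad◀$$

▶ **Theorem 2.** *Let all nonzero distances lie in the known range $[1,\alpha]$, and let $0<\varepsilon\le4$. For every window size $N$, a deterministic algorithm maintains a $3(1+\varepsilon)$-approximation for the metric diameter problem while storing at most $\max\{2,\,8\varepsilon^{-1}\ln\alpha\}$ points. Processing a point and reporting the pair take $O(1+\varepsilon^{-1}\log\alpha)$ time in the worst case.*

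**Proof.** Let $m$ be the least positive integer with $3\lambda^m\ge\alpha$. Run one copy of Algorithm 1 for each of $\gamma_0,\dots,\gamma_{m-1}$, and call a copy *active* if its index $a$ is at least $w$. If copy $j$ is active, its certificate lies in $W$ and has distance at least $\lambda^j$. If it is inactive, then $\operatorname{diam}(W)\le3\gamma_j$ by Lemma 1.

If no copy is active, then $\operatorname{diam}(W)=0$ and we report $(p_t,p_t)$. Otherwise we report the certificate of the largest active $j$. Either copy $j+1$ is inactive or $j+1=m$. In both cases $\operatorname{diam}(W)\le3\lambda^{j+1}$, so the certificate is a $3\lambda$-approximation.

It remains to count. All copies share the most recent point. In copy 0 we have $p_c=p_b=p_t$, by (i) and $c\le b\le t$. Hence at most $2+3(m-1)$ points are stored. This is 2 if $m=1$. If $m\ge2$, then $3\lambda^{m-1}<\alpha$, and concavity gives $\ln(1+\varepsilon)\ge3\varepsilon/8$ on $[0,4]$. Therefore
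$$2+3(m-1)\;\le\;2+\frac{8}{\varepsilon}\ln\frac{\alpha}{3}\;\le\;\frac8\varepsilon\ln\alpha .$$
Each copy is updated and inspected in constant time. ◀

▶ **Remark.** The window enters only through the test $a\ge w$. The same memory therefore answers queries about any nonempty suffix of the stream, chosen at query time. This includes windows defined by elapsed time, if arrival times are stored with the points.

▶ **Remark.** If the range of distances is unknown, copies can be created on demand, as in [9, 10]. Imagine a copy for $0$ and for every integer power of $\lambda$, and answer from the largest active estimate as before. Let $\delta$ and $\Delta$ be the smallest and largest nonzero values of $\operatorname{dist}(p_{i-1},p_i)$ and $\operatorname{dist}(p_1,p_i)$ seen so far. Until such a value occurs, all copies are in the initial state. Afterwards, those with $\gamma<\delta$ agree with the copy for $0$, and those with $\gamma\ge\Delta$ are still in the initial state. It suffices to store these two states and the copies with $\delta\le\gamma<\Delta$, which takes at most $3\lceil\log_\lambda\alpha\rceil+3$ points. A copy entering this range is cloned from the appropriate state before the new point is processed.

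## 4 The k-Center Problem

The *cost* of a set $C$ is $\max_{p\in W}\operatorname{dist}(p,C)$, and $\mathrm{OPT}$ is the least cost of a set of at most $k$ points of $A$. Call a set *separated* if its pairwise distances exceed $2\gamma$. We use the classical certificate of [7, 8]: if $W$ contains $k+1$ separated points, then two of them share a nearest optimal center, so $\mathrm{OPT}>\gamma$.

Following [3], we keep a separated set $L$ of *attraction points*. Each $x\in L$ has a *representative* $R(x)$, the latest point assigned to it, stored with its index. As in Section 3, we ignore expirations and restart as soon as a certificate appears. The restarts cut the stream into *phases*, much as in marking algorithms for paging [5]. The current phase began at time $s$ and the previous one at time $a$, with $a=0$ if there is none. The set $O$ holds the final representatives of the previous phase.

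**Algorithm 2** $k$-Center with estimate $\gamma$

```
1: L, O ← ∅;  (a, s) ← (0, 1)
2: for t = 1, 2, … do
3:     if dist(x, p_t) > 2γ for all x ∈ L then
4:         if |L| = k then
5:             O ← {R(x) : x ∈ L};  L ← ∅;  (a, s) ← (s, t)
6:         add p_t to L
7:     choose x ∈ L with dist(x, p_t) ≤ 2γ;  R(x) ← p_t
```

The set $L$, its representatives, and $O$ have at most $k$ points each. So no counting argument like that of [3, Lemma 7] is needed.

▶ **Lemma 3.** *From the memory of Algorithm 2 one can, in $O(k^2)$ time, either conclude that $\mathrm{OPT}>\gamma$ or find at most $k$ centers in $W$ of cost at most $6\gamma$.*

**Proof.** If $a\ge w$, then $W$ contains the $k$ attraction points of the previous phase and the point $p_s$. These are separated, so $\mathrm{OPT}>\gamma$.

Otherwise every point $p$ of the window arrived in the current or the previous phase. The latest representative of its attraction point is thus still stored. This representative is within $4\gamma$ of $p$, and it lies in $W$ because it arrived no earlier than $p$. Among the at most $2k$ stored representatives with index at least $w$, greedily choose a maximal separated subset $C$. If $|C|>k$, then $\mathrm{OPT}>\gamma$. Otherwise $C$ has cost at most $4\gamma+2\gamma$ by maximality. ◀

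▶ **Theorem 4.** *Under the assumptions of Theorem 2, a deterministic algorithm maintains at most $k$ centers in the window of cost at most $6(1+\varepsilon)\,\mathrm{OPT}$ while storing at most $3k\max\{1,\log_{1+\varepsilon}\alpha\}$ points. Processing a point and reporting the centers take $O(k^2(1+\varepsilon^{-1}\log\alpha))$ time.*

**Proof.** Let $m$ be the least positive integer with $6\lambda^m\ge\alpha$, and run Algorithm 2 for $\gamma_0,\dots,\gamma_{m-1}$. Report the centers of the least $j$ for which Lemma 3 finds centers. If there is no such $j$, put $j=m$ and report $\{p_t\}$.

If $j=0$, the cost is zero. Otherwise the cost is at most $6\lambda^j$, while $\mathrm{OPT}>\gamma_{j-1}$ and hence $\mathrm{OPT}\ge\lambda^{j-1}$. The algorithm stores at most $3km$ points and takes $O(k^2m)$ time. Finally, either $m=1$ or $\lambda^m\le6\lambda^{m-1}<\alpha$. ◀

For $\varepsilon\le5/2$ and $\alpha\ge1+\varepsilon$, this is at most $6k\varepsilon^{-1}\ln\alpha$ points, within the bound of [3, Theorem 9].

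## References

1. L. Blank, S. Cabello, M. Hajiaghayi, R. Krauthgamer, S. Mahabadi, A. Nusser, J. M. Phillips, and J. Sauer. The expiration streaming model: Diameter, $k$-center, counting, sampling, and friends. arXiv:2509.07587, 2025.
2. T. M. Chan and B. S. Sadjad. Geometric optimization problems over sliding windows. *Int. J. Comput. Geometry Appl.*, 16(2–3):145–158, 2006.
3. V. Cohen-Addad, C. Schwiegelshohn, and C. Sohler. Diameter and $k$-center in sliding windows. In *ICALP 2016*, LIPIcs 55, pages 19:1–19:12, 2016.
4. J. Feigenbaum, S. Kannan, and J. Zhang. Computing diameter in the streaming and sliding-window models. *Algorithmica*, 41(1):25–41, 2004.
5. A. Fiat, R. M. Karp, M. Luby, L. A. McGeoch, D. D. Sleator, and N. E. Young. Competitive paging algorithms. *J. Algorithms*, 12(4):685–699, 1991.
6. J. Giliberti, M. Hajiaghayi, and M. Monemizadeh. Optimal bounds for sliding-window $k$-center. arXiv:2612.12019, 2026.
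7. T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theor. Comput. Sci.*, 38:293–306, 1985.
8. D. S. Hochbaum and D. B. Shmoys. A unified approach to approximation algorithms for bottleneck problems. *J. ACM*, 33(3):533–550, 1986.
9. S.-S. Kim. Computing Euclidean $k$-center over sliding windows. arXiv:2001.01035, 2020.
10. P. Pellizzoni, A. Pietracaprina, and G. Pucci. Adaptive $k$-center and diameter estimation in sliding windows. *Int. J. Data Sci. Anal.*, 2022. doi:10.1007/s41060-022-00318-z.
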